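# Primal Convergence of a Splitting Algorithm in Finite Dimensions with Only Approximate Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that Gabay's splitting algorithm converges with dynamic stepsizes if one of the two operators has a strongly monotone inverse and the dual inclusion has a solution. We show that, in finite dimensions, the primal iterates still converge if the dual solution is replaced by approximate multipliers of arbitrary accuracy. The algorithm and its stepsize range are unchanged, and the coupling constraints may be inconsistent. We apply this to separable monotone variational inequalities whose first block is strongly monotone and whose second block has a bounded domain or an injective constraint matrix. For these problems no constraint qualification is needed: it suffices that the least constraint violation be attained. An example shows that the general convergence result is false in Hilbert space. Finally, when a dual solution does exist and there are $r$ coupling constraints, we improve the known exponent $1/4$ in the rate of the last primal iterate to $1/4+1/(4r+12)$. In the worst case the gain cannot be of larger order than $1/r$.

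KEY WORDS: maximal monotone operator, forward-backward splitting, constraint qualification, inconsistent constraints, last iterate

## 1. Introduction

Many equilibrium problems consist of two blocks that are tied together by linear constraints. Given closed convex sets $X\subset\Re^n$ and $Z\subset\Re^m$, continuous monotone maps $R$ and $S$, matrices $A$ and $B$ with $r$ rows, and $b\in\Re^r$, one seeks $(x^*,z^*)\in X\times Z$ with $Ax^*+Bz^*=b$ and

$$\langle R(x^*),x-x^*\rangle+\langle S(z^*),z-z^*\rangle\ge0\qquad\forall\,(x,z)\in X\times Z\text{ with }Ax+Bz=b. \tag{1.1}$$

Let $N_X$ and $N_Z$ be the normal cone operators, and put $\Phi=(R+N_X)^{-1}$ and $\Gamma=(S+N_Z)^{-1}$. A Lagrange multiplier for (1.1) is a solution $p^*$ of the dual inclusion

$$b\in A\Phi(A^Tp^*)+B\Gamma(B^Tp^*). \tag{1.2}$$

The forward-backward algorithm of Gabay [10], applied to (1.2), treats the two blocks separately. Tseng [17, Proposition 1] analyzed it with dynamic stepsizes, for arbitrary maximal monotone $\Phi$ and $\Gamma$ with $\Phi^{-1}$ strongly monotone. He showed that, if (1.2) has a solution, then the primal iterates $x(t)$, the vectors $Bz(t)$ and the multipliers $p(t)$ all converge.

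The solvability of (1.2) is a real restriction. Suppose that $X$ and $Z$ are two discs in the plane that touch only at the origin, and that the constraint is $x=z$. The origin solves (1.1), but there is no multiplier unless $R(0)+S(0)$ is normal to the discs. If the discs are moved slightly apart, even feasibility is lost. In both cases the algorithm can be run, and one would like to know what its primal iterates do.

For optimization problems a good deal is known. Dykstra's projection method needs no constraint qualification (Boyle and Dykstra [5]), and Bauschke and Borwein [2] determined its behavior on two disjoint sets. Bauschke and Combettes [3] obtained convergence for two convex functions whose domains merely intersect. Andrews, Carpentier and Taylor [1] treat the method of multipliers on infeasible convex programs. These analyses use projections, subgradient inequalities or dual objective values, none of which is available for general monotone operators. For such operators, the results known to us assume a solution [3, 17], assume a solution of a shifted inclusion (Moursi [14]), or concern averages of the iterates of a modified method (Lassonde and Nagesseur [12]).

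In this paper we show that Tseng's primal conclusions hold, for general operators and all of his stepsizes, as soon as there are approximate multipliers of every accuracy. Their norms may grow arbitrarily fast as the accuracy improves. If the constraints are inconsistent, the limit solves the problem in which their violation is least. To the best of our knowledge this is new even for feasible problems and a fixed stepsize.

Under our hypothesis it is easy to see that averages of $x(t)$ converge. The difficulty is to pass to $x(t)$ itself. Comparing averages over windows of lengths $1,2,4,\dots$ produces about $\log t$ error terms, each small but not small enough. We prove that the displacements of the multiplier over widely separated time scales are nearly orthogonal. In $\Re^r$, therefore, only $O(r)$ scales contribute. The dimension must enter somewhere, because in Hilbert space $x(t)$ can be unbounded under the same hypothesis. This is in contrast with Tseng's primal conclusions, which extend to Hilbert space.

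Finite dimension also helps when (1.2) is solvable. The residual is then $o(t^{-1/2})$, and the Cauchy-Schwarz inequality gives $\|x(t)-x^*\|=o(t^{-1/4})$; see Davis and Yin [9] for estimates of this type. For convex programs the exponent is $1/2$ (see [4]), but for monotone operators we know of no published exponent above $1/4$. We obtain $1/4+1/(4r+12)$, and we show that for even $r$ no worst-case bound has an exponent above $1/4+2/r$.

The main result is stated in §2 and proved in Appendices A and B. In §3 we apply it to variational inequalities and convex programs. The Hilbert space example is in §4, and the lower bound on the rate is in §5.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a monotone operator $T$ and $\delta\ge0$, the *enlargement* $T^\delta$ of Burachik, Iusem and Svaiter [7] is

$$T^\delta(u)=\{\,x \mid \langle x'-x,u'-u\rangle\ge-\delta\ \text{ whenever } x'\in T(u')\,\}.$$

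We use the following standard facts (see [6, 13]).

- A monotone operator $T$ is maximal if and only if $I+cT$ is onto for some, and then for every, $c>0$ (Minty's theorem).
- A maximal monotone operator has a closed graph, and the closure of its range is convex. Its sum with a continuous monotone map defined on the whole space is maximal monotone.
- A maximal monotone operator $T$ is onto if it is *coercive*, that is, if for some $w_0$ we have $\langle y,w-w_0\rangle/\|w\|\to\infty$ whenever $y\in T(w)$ and $\|w\|\to\infty$.

## 2. The Splitting Algorithm with Approximate Multipliers

Let $\Phi$ and $\Gamma$ be maximal monotone operators on $\Re^n$ and $\Re^m$. Let $A$ be $r\times n$, let $B$ be $r\times m$, and let $b\in\Re^r$. Denote by $X$ and $Z$ the closures of the ranges of $\Phi$ and $\Gamma$.

We call $(x^*,z^*)\in X\times Z$ a *least-squares pair* if it minimizes $\|Ax+Bz-b\|$ over $X\times Z$. Since $X\times Z$ is convex, all such pairs have the same violation

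$$v=Ax^*+Bz^*-b.$$

We call $\bar p\in\Re^r$ a *$\delta$-multiplier* for the pair if

$$x^*\in\Phi^\delta(A^T\bar p),\qquad z^*\in\Gamma^\delta(B^T\bar p). \tag{2.1}$$

**Assumption A:**

(a) Some least-squares pair $(x^*,z^*)$ has a $\delta$-multiplier for every $\delta>0$.

(b) $\Phi^{-1}$ is strongly monotone with modulus at least $\sigma>0$.

(c) $B\Gamma B^T$ is maximal monotone.

Part (a) is modeled on the extended sum of Revalski and Théra [16]. It holds whenever (1.2) has a solution $p^*$, because $p^*$ is then a $0$-multiplier for a pair with $v=0$. Part (b) is the hypothesis of [17], and it makes $\Phi$ single valued and Lipschitz continuous on $\Re^n$. Part (c) is also used in [17], where it is taken for granted. By Minty's theorem it says precisely that the implicit step below is solvable for every input.

Fix $\rho>0$ with $\rho\ge\|A\|^2$, put $\beta=\sigma/\rho$, and fix $\varepsilon\in(0,\beta]$. Starting from any $p(0)\in\Re^r$, the algorithm of [17] is

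$$x(t)=\Phi(A^Tp(t)), \tag{2.2a}$$

$$z(t)\in\Gamma\big(B^T[p(t)-c(t)(Ax(t)+Bz(t)-b)]\big), \tag{2.2b}$$

$$p(t+1)=p(t)+c(t)(b-Ax(t)-Bz(t)), \tag{2.2c}$$

with arbitrary stepsizes satisfying

$$\varepsilon\le c(t)\le2\beta-\varepsilon. \tag{2.2d}$$

The vectors $Bz(t)$ and $p(t+1)$ are uniquely determined. We put $\tau(t)=c(0)+\dots+c(t-1)$. Our main result is the following.

**Proposition 1** Under Assumption A, the sequences generated by (2.2a)-(2.2d) have the following properties, where $C$ depends only on $\sigma$, $\rho$ and $\varepsilon$.

(a) $x(t)\to x^*$.

(b) $Bz(t)\to Bz^*$.

(c) $p(t)=-\tau(t)v+o(\sqrt t)$. If (1.2) has a solution, then $p(t)$ converges to a solution. Otherwise $\|p(t)\|\to\infty$.

(d) For every $\delta\ge0$, every $\delta$-multiplier $\bar p$ for $(x^*,z^*)$, and every $t\ge1$,

$$\|x(t)-x^*\|+\|Bz(t)-Bz^*\|\le C\min\{r,\log_2(t+1)\}\left(\delta+\frac{\|p(0)-\bar p\|^2}{\sqrt t}\right)^{1/2}.$$

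(e) If $p^*$ solves (1.2), then for every $t\ge1$,

$$\|x(t)-x^*\|+\|Bz(t)-Bz^*\|\le C\,\|p(0)-p^*\|\;t^{-\frac14-\frac1{4r+12}}.$$

When (1.2) is solvable, parts (a)-(c) reduce to parts (a)-(c) of [17, Proposition 1]. In general, (a) and (b) show that $x^*$ and $Bz^*$ are the same for all pairs satisfying Assumption A (a). The linear drift in (c) is of the kind found by Pazy [15] for nonexpansive maps.

Parts (a) and (b) follow from (d) by letting first $t\to\infty$ and then $\delta\to0$. This works because the factor $\min\{r,\log_2(t+1)\}$ is bounded in $t$.

## 3. Application to Variational Inequalities and Separable Convex Programming

In this section we verify Assumption A for a mixed form of (1.1). Let $f$ and $g$ be extended-real-valued convex functions on $\Re^n$ and $\Re^m$. Let $\Omega$ be the set of minimizers of $\|Ax+Bz-b\|$ over $\operatorname{dom}f\times\operatorname{dom}g$; if the constraints are consistent, this is the feasible set. The problem is to find $(x^*,z^*)\in\Omega$ such that, for all $(x,z)\in\Omega$,

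$$\langle R(x^*),x-x^*\rangle+\langle S(z^*),z-z^*\rangle+f(x)-f(x^*)+g(z)-g(z^*)\ge0. \tag{3.1}$$

**Assumption B:**

(a) $f$ and $g$ are proper and lower semicontinuous. The maps $R:\Re^n\to\Re^n$ and $S:\Re^m\to\Re^m$ are continuous and monotone, and $R$ is strongly monotone with modulus $\sigma$.

(b) For some constant $K$, we have $\|z\|\le K(1+\|Bz\|)$ for all $z\in\operatorname{dom}g$.

(c) $\Omega$ is nonempty.

Part (b) holds if $B$ has full column rank or if $\operatorname{dom}g$ is bounded. It does not involve $A$, $b$ or $f$, so it places no restriction on how the two blocks meet.

With $\Phi=(R+\partial f)^{-1}$ and $\Gamma=(S+\partial g)^{-1}$, the steps (2.2a)-(2.2b) become

$$A^Tp(t)\in R(x(t))+\partial f(x(t)), \tag{3.2a}$$

$$B^T[p(t)-c(t)(Ax(t)+Bz(t)-b)]\in S(z(t))+\partial g(z(t)). \tag{3.2b}$$

**Proposition 2** Under Assumption B, problem (3.1) has a solution, and the iteration (3.2a)-(3.2b), (2.2c)-(2.2d) is well defined. For any solution $(x^*,z^*)$ we have $x(t)\to x^*$ and $Bz(t)\to Bz^*$. In particular, $z(t)\to z^*$ if $B$ has full column rank.

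**Proof:** The operators $\Phi$ and $\Gamma$ are maximal monotone, and Assumption A (b) holds.

Any two points $(z,y)$ and $(z_0,y_0)$ in the graph of $S+\partial g+B^TB$ satisfy $\langle y-y_0,z-z_0\rangle\ge\|B(z-z_0)\|^2$. By Assumption B (b) this operator is coercive, hence onto. Thus for every $q\in\Re^r$ there is a $z\in\Gamma(B^T(q-Bz))$. So $I+B\Gamma B^T$ is onto, and Assumption A (c) holds.

The vector $Ax+Bz$ has a single value $\hat b$ on $\Omega$. Let $h(x,z)$ equal $f(x)+g(z)$ if $Ax+Bz=\hat b$, and $\infty$ otherwise. Then $h$ is proper, convex and lower semicontinuous, with domain $\Omega$. On $\Omega$, Assumption B (b) bounds $\|z\|$ by a multiple of $1+\|x\|$. Since $R$ is strongly monotone, the maximal monotone operator $(R,S)+\partial h$ is coercive. It therefore has a zero, which solves (3.1).

Let $(x^*,z^*)$ be any solution. The sets $X$ and $Z$ are the closures of $\operatorname{dom}f$ and $\operatorname{dom}g$, so $(x^*,z^*)$ is a least-squares pair. We construct $\delta$-multipliers by a quadratic penalty. Put

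$$\phi(x)=f(x)-f(x^*)+\langle R(x^*),x-x^*\rangle+\sigma\|x-x^*\|^2,$$

$$\psi(z)=g(z)-g(z^*)+\langle S(z^*),z-z^*\rangle,$$

$$P_k(x,z)=\phi(x)+\psi(z)+\tfrac k2\|Ax+Bz-\hat b\|^2,\qquad k=1,2,\dots$$

The functions $f$ and $g$ have affine minorants. On $\operatorname{dom}g$, the norm $\|z\|$ is at most a multiple of $1+\|x\|+\|Ax+Bz-\hat b\|$. Hence each $P_k$ has compact level sets and a minimizer $(x_k,z_k)$.

Since $P_k(x^*,z^*)=0$, these minimizers lie in the compact set $\{P_1\le0\}$, and $\delta_k=-\phi(x_k)-\psi(z_k)$ is nonnegative. The function $\phi+\psi$ is bounded below on that set, so $Ax_k+Bz_k\to\hat b$. By (3.1), $\phi+\psi\ge0$ wherever $Ax+Bz=\hat b$. Lower semicontinuity now gives $\delta_k\to0$.

Put $p_k=k(\hat b-Ax_k-Bz_k)$. The optimality conditions for $P_k$ are $A^Tp_k\in\partial\phi(x_k)$ and $B^Tp_k\in\partial\psi(z_k)$. Therefore, for all $x$ and $z$,

$$\phi(x)+\psi(z)-\langle p_k,Ax+Bz-\hat b\rangle\ \ge\ -\delta_k+\|p_k\|^2/k\ \ge\ -\delta_k. \tag{3.3}$$

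If $u\in R(x)+\partial f(x)$, then $\langle u,x-x^*\rangle\ge\phi(x)$. Taking $z=z^*$ in (3.3) gives $\langle u-A^Tp_k,x-x^*\rangle\ge-\delta_k$, so $x^*\in\Phi^{\delta_k}(A^Tp_k)$. Taking $x=x^*$ gives $z^*\in\Gamma^{\delta_k}(B^Tp_k)$ in the same way. Thus Assumption A (a) holds and Proposition 1 applies. Q.E.D.

When $f$ and $g$ are the indicator functions of $X$ and $Z$, (3.2a)-(3.2b) is the decomposition method of [17, §7]. That paper requires polyhedral sets or a feasible point in their relative interiors. Under Assumption B (a)-(b), feasibility alone is now enough. If moreover $X$ is bounded, then $\Omega$ is nonempty for every $b$, so $x(t)$ converges for every right-hand side.

When $R=\sigma I$ and $S=0$, the iteration is the alternating minimization algorithm of [17, §3] for the cost $f(x)+\sigma\|x\|^2/2+g(z)$.

## 4. Finite Dimension is Needed

The next result shows that the factor $\min\{r,\log_2(t+1)\}$ cannot be replaced by a constant, and that Proposition 1 (a) fails in Hilbert space. The construction uses the polynomials with which Fejér produced divergent Fourier series (see [19, Ch. VIII]). The norm in it is a "required supply" in the sense of Willems [18].

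**Proposition 3** Let $\sigma=\rho=1$ and $c(t)\equiv1$.

(a) For every integer $N\ge5$ and every $\delta>0$, there is a problem with $r=2N$ that satisfies Assumption A, for which $p(0)=0$ is a $\delta$-multiplier and

$$\|x(2N)-x^*\|\ge\frac{\sqrt\delta}{80}\ln\frac N4.$$

(b) There is a problem in separable Hilbert spaces that satisfies Assumption A with $v=0$, for which $\{x(t)\}$ is unbounded.

**Proof:** (a) Put $\alpha_{N-i}=1/(20i)$ and $\alpha_{N+i}=-1/(20i)$ for $1\le i<N$, and put $\alpha_N=\alpha_{2N}=0$. The classical bound $|\sum_{1\le i<N}\sin(i\theta)/i|\le1+\pi$ shows that $|\sum_j\alpha_j\zeta^j|\le1/2$ for $|\zeta|=1$. By Parseval's identity, the quadratic form

$$q(u)=\sum_{i\ge1}u_i^2-\sum_{i\ge1}\Big(\sum_{j=1}^{2N}\alpha_ju_{i+j}\Big)^2,\qquad u\in\ell^2,$$

lies between $\frac34\sum u_i^2$ and $\sum u_i^2$. Let $H$ be the space of vectors $p=(p_1,\dots,p_{2N})$ with the quotient norm

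$$\|p\|^2=\min\{\,q(u)\mid(u_1,\dots,u_{2N})=p\,\}.$$

This is a Euclidean space of dimension $2N$. Define

$$\ell(p)=\sum_j\alpha_jp_j,\qquad U_a(p)=(a,p_1,\dots,p_{2N-1}).$$

If $u$ extends $p$, then $q(a,u_1,u_2,\dots)=q(u)+a^2-\ell(p)^2$. Hence

$$\|U_a(p)\|^2+\ell(p)^2\le\|p\|^2+a^2. \tag{4.1}$$

Take $a=2\sqrt\delta$. On $H\times\Re$ define $W(p,s)=(U_a(p),-\ell(p))$ and $\Phi=(I-W)/2$. Applying (4.1) with $a=0$ to differences shows that $W$ is nonexpansive. So $\Phi$ is maximal monotone and $\Phi^{-1}$ has modulus at least $1$. Let $A(p,s)=p$, $B=I$, $\Gamma\equiv0$ and $b=0$.

Since $\sum_j\alpha_j=0$, the vector $p^*=(a,\dots,a)$ solves (1.2), with $x^*=0$ and $z^*=0$. Also, by (4.1),

$$\langle\Phi(w),w\rangle\ge\tfrac14\big(\|w\|^2-\|W(w)\|^2\big)\ge-\delta\qquad\forall\,w,$$

so $0$ is a $\delta$-multiplier.

The iteration is $p(t+1)=(p(t)+U_a(p(t)))/2$, and the last component of $x(t)$ is $\ell(p(t))/2$. Since $U_a$ is affine,

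$$\ell(p(2N))=a\,2^{-2N}\sum_{k=0}^{2N}\binom{2N}{k}(\alpha_1+\dots+\alpha_k).$$

Each partial sum $\alpha_1+\dots+\alpha_k$ is at least $\frac1{20}\sum_{|k-N|<i<N}1/i$. It is thus nonnegative, and it is at least $\frac1{40}\ln(N/4)$ when $|k-N|\le\sqrt N$. By Chebyshev's inequality these values of $k$ carry at least half of the binomial weight. Hence $\|x(2N)\|\ge(a/160)\ln(N/4)$, as claimed.

(b) Take the Hilbert direct sum of the problems in (a), with $\delta_i=1/i^2$ and $\ln(N_i/4)\ge i^2$ for $i=1,2,\dots$ The operator $\Phi$ is well defined because its blocks are nonexpansive and satisfy $\|\Phi_i(0)\|^2\le\delta_i$.

The vector $\bar p_k=(p_1^*,\dots,p_k^*,0,0,\dots)$ satisfies (2.1) with $x^*=0$, $z^*=0$ and $\delta=\sum_{i>k}\delta_i$. Moreover $\Phi(A^T\bar p_k)\to0$, so $0\in X$. Thus Assumption A holds with $v=0$. Starting from $p(0)=0$, the blocks evolve independently, and $\|x(2N_i)\|\ge i/80$. Q.E.D.

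Part (a) shows that the logarithm in Proposition 1 (d) is attained when $r=t$. It also shows that a factor depending on $r$ alone must grow at least like $\log r$. We do not know whether it must grow linearly.

## 5. The Gain in the Exponent is of Order 1/r

We now show that the improvement over $1/4$ in Proposition 1 (e) has the right order in $r$. In the example, the multiplier rotates for a long time in a region where $x(t)=x^*$, and leaves that region shortly before time $N$.

**Proposition 4** Let $r$ be even, let $N\ge2^{r+4}$, and let $\sigma=\rho=1$ and $c(t)\equiv1$. There are a problem satisfying Assumption A, for which $p^*=0$ solves (1.2), and a starting point with $\|p(0)\|\le2$, such that

$$\|x(N)-x^*\|\ge\frac1{27r}\,N^{-\frac14-\frac2r}.$$

**Proof:** Write $r=2k$ and identify $\Re^r$ with $\mathbb C^k$. Put

$$q=(N/16)^{1/r}\ge2,\qquad\gamma=\frac1{6kq^2},\qquad T=4\sqrt N,\qquad\kappa=\frac1{5T}.$$

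Let $\theta_j=q^{j-1}/N$ for $1\le j\le k$, and let $e=k^{-1/2}(1,\dots,1)$. Take $b=0$, $B=I$ and $(\Gamma p)_j=\mathrm i\tan(\theta_j)p_j$. Take $n=1$, $A=\sqrt\kappa\,e$ and $\Phi(s)=\max\{s-\sqrt\kappa(1-\gamma),0\}$. Then $p^*=0$ solves (1.2), $x^*=0$, and the iteration is

$$x(t)=\sqrt\kappa\,\max\{\langle e,p(t)\rangle-1+\gamma,\,0\},\qquad p(t+1)=J(p(t)-Ax(t)).$$

Here $J=(I+\Gamma)^{-1}$ multiplies the $j$th coordinate by $\cos\theta_j\exp(-\mathrm i\theta_j)$.

Let $y(t)=J^{t-N}e$ and $p(0)=y(0)$. For $0\le u\le N$ we have

$$1\le(\cos\theta_j)^{-u}\le\exp(N\theta_j^2)\le1+2N\theta_j^2,\qquad N\sum_j\theta_j^2\le\frac1{12q^2}.$$

Hence $\|p(0)\|\le2$ and

$$\langle e,y(N-u)\rangle=\frac1k\sum_j(\cos\theta_j)^{-u}\cos(\theta_ju)\le\frac1k\sum_j\cos(\theta_ju)+\gamma\le1+\gamma.$$

If $T\le u\le N$, then $\theta_1u\le1$ and $\theta_ku\ge1/q$, so some $\theta_ju$ lies in $[1/q,1]$. Its cosine is at most $1-1/(3q^2)$, and therefore $\langle e,y(N-u)\rangle\le1-\gamma$. It follows that $p(t)=y(t)$ and $x(t)=0$ for $t\le N-T$.

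At most $T$ further steps precede time $N$. As long as $\|p(t)-y(t)\|\le\gamma/2$, each of them increases this distance by at most $\|Ax(t)\|\le\frac52\kappa\gamma=\gamma/(2T)$. By induction $\|p(N)-e\|\le\gamma/2$, so $x(N)\ge\sqrt\kappa\,\gamma/2$. Since $\gamma\ge N^{-2/r}/(3r)$ and $\kappa=1/(20\sqrt N)$, the bound follows. Q.E.D.

For even $r$, the best worst-case exponent thus lies between $1/4+1/(4r+12)$ and $1/4+2/r$. We leave its exact value open.

## Appendix A

This appendix contains the one step in the proof of Proposition 1 (d) that uses the dimension.

**Lemma 1** Let $L=2^J$ with $J\ge0$ an integer. Let $y(0),\dots,y(3L)\in\Re^r$, and let $s(0)\le\dots\le s(3L)$ be scalars. For $k,h\ge0$ with $k+h\le3L$, put

$$Q(k,h)=\|y(k+h)-y(k)\|^2+h\,(s(k+h)-s(k)).$$

Suppose that $Q(k,h)$ is nonincreasing in $k$, and that $Q(k,h)\le\mu^2h$ for some $\mu\ge0$ and all $k,h$. Then

$$\sum_{j=0}^J\big(2^{-j}Q(L,2^j)\big)^{1/2}\le\mu\,\min\{620\,r,\ J+1\}.$$

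**Proof:** The bound $\mu(J+1)$ is immediate, and it settles the case $\mu=0$. For the other bound we rescale so that $\mu=1$.

Put $\Delta(k,h)=y(k+h)-y(k)$. Then $\|\Delta(k,h)\|\le\sqrt h$, and the bound on $Q(0,3L)$ gives $s(3L)-s(0)\le1$. We have

$$\|\Delta(k,h)\|^2=Q(k,h)-hs(k+h)+hs(k),$$

and each term on the right is monotone in $k$ with variation at most $h$. So $k\mapsto\|\Delta(k,h)\|^2$ has total variation at most $3h$.

Let $u_j(k)=2^{-j/2}\Delta(k,2^j)$, and let $\operatorname{Av}$ denote the average over $k=0,\dots,L-1$. We first show that

$$\operatorname{Av}|\langle u_i(k),u_j(k)\rangle|\le10\cdot2^{-(j-i)/6},\qquad0\le i<j\le J. \tag{A.1}$$

Put $h=2^i$, $H=2^j$ and $\varphi(k)=\langle\Delta(k,h),\Delta(k,H)\rangle$ for $0\le k\le2L$. The identity

$$2\varphi(k)=\|\Delta(k,h)\|^2+\|\Delta(k,H)\|^2-\|\Delta(k+h,H-h)\|^2$$

shows that $\varphi$ has total variation at most $3H$. For an integer $l\in[1,L]$, put $\bar\varphi(k)=l^{-1}\sum_{a=0}^{l-1}\varphi(k+a)$. Then

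$$\operatorname{Av}|\varphi(k)-\bar\varphi(k)|\le3Hl/L\le3l.$$

To bound $\bar\varphi$ we use the identities

$$\sum_{a=0}^{l-1}\Delta(k+a,h)=\sum_{a=0}^{h-1}\Delta(k+a,l),\qquad\Delta(k+a,H)-\Delta(k,H)=\Delta(k+H,a)-\Delta(k,a).$$

The first vector has norm at most $h\sqrt l$. For $a<l$, the second has norm at most $2\sqrt l$. Replacing $\Delta(k+a,H)$ by $\Delta(k,H)$ in each term of $\bar\varphi(k)$, we obtain

$$|\bar\varphi(k)|\le h\sqrt{H/l}+2\sqrt{hl}.$$

Consequently

$$\frac{\operatorname{Av}|\varphi(k)|}{\sqrt{hH}}\le\sqrt{\frac hl}+2\sqrt{\frac lH}+\frac{3l}{\sqrt{hH}}.$$

For $l=\lceil h^{2/3}H^{1/3}\rceil\le H$, the right side is at most $(1+2\sqrt2+6)(h/H)^{1/6}$. This proves (A.1).

Now put $a_j=(2^{-j}Q(L,2^j))^{1/2}\le1$ and $M=6(2r+1)$. We claim that, for each integer $\nu\ge1$, fewer than $\nu M$ indices $j$ satisfy $a_j^2\ge100\cdot2^{-\nu}$.

Suppose otherwise. After discarding those with $j>J-6\nu$, at least $12r\nu$ such indices remain. Among them is a set $I$ of $2r$ indices that are congruent modulo $6\nu$. For $j\in I$ and $k<L$, the monotonicity of $Q$ gives

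$$\|u_j(k)\|^2\ge100\cdot2^{-\nu}-(s(k+2^j)-s(k)).$$

The $2r$ vectors $u_j(k)$, $j\in I$, lie in $\Re^r$, so the null space of their Gram matrix has dimension at least $r$. Let $P$ be the orthogonal projector onto this null space. Then

$$\sum_{i,j\in I}P_{ij}\langle u_i(k),u_j(k)\rang=0,\qquad\operatorname{tr}P\ge r,\qquad P_{jj}\ge0,\qquad|P_{ij}|\le1.$$

Therefore

$$100\,r\,2^{-\nu}\le\sum_{j\in I}(s(k+2^j)-s(k))+\sum_{i,j\in I,\ i\ne j}|\langle u_i(k),u_j(k)\rangle|.$$

We average this over $k$. Since $\operatorname{Av}(s(k+2^j)-s(k))\le2^{j-J}$, the first sum contributes at most $2\cdot2^{-6\nu}$. By (A.1), the second contributes at most $2r\cdot20\sum_{l\ge1}2^{-l\nu}\le80\,r\,2^{-\nu}$. This is a contradiction, and the claim is proved.

Arrange the $a_j$ in decreasing order and split them into consecutive groups of size $M$, numbered $\nu=0,1,\dots$ Every member of group $\nu$ is at most $10\cdot2^{-\nu/2}$. Hence

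$$\sum_ja_j\le\frac{10M}{1-2^{-1/2}}\le620\,r.$$

Q.E.D.

## Appendix B

Here we prove Proposition 1. Throughout, $C$ denotes a positive constant that depends only on $\sigma$, $\rho$ and $\varepsilon$ and may change from line to line. We begin by showing that enlargement preserves most of the strong monotonicity. The identity we use is the one behind the transportation formula of [8].

**Lemma 2** If $x^*\in\Phi^\delta(u^*)$, $x=\Phi(u)$ and $\theta\in(0,1)$, then

$$\langle u-u^*,x-x^*\rangle\ge(1-\theta)\sigma\|x-x^*\|^2-\delta/\theta.$$

**Proof:** Put $\bar x=\theta x+(1-\theta)x^*$ and $\bar u=\theta u+(1-\theta)u^*$. For $\lambda>0$, Minty's theorem gives $u_\lambda$ and $x_\lambda=\Phi(u_\lambda)$ with $u_\lambda+\lambda x_\lambda=\bar u+\lambda\bar x$. Expanding the inner products gives

$$\begin{aligned}\theta(1-\theta)\langle u-u^*,x-x^*\rangle&=\theta\langle u_\lambda-u,x_\lambda-x\rangle+(1-\theta)\langle u_\lambda-u^*,x_\lambda-x^*\rangle-\langle u_\lambda-\bar u,x_\lambda-\bar x\rangle\\&\ge\theta\sigma\|x_\lambda-x\|^2-(1-\theta)\delta+\lambda\|x_\lambda-\bar x\|^2.\end{aligned}$$

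The left side does not depend on $\lambda$, so $x_\lambda\to\bar x$ as $\lambda\to\infty$. Drop the last term, pass to the limit, and divide by $\theta(1-\theta)$. Q.E.D.

### B.1. Estimates for arbitrary stepsizes

Fix a least-squares pair $(x^*,z^*)$ and a $\delta$-multiplier $\bar p$ for it, with $\delta\ge0$. Put

$$E(s)=\|p(0)-\bar p\|^2+\delta s.$$

We will use repeatedly that $E(s)$ is nondecreasing and $E(s)/s$ is nonincreasing. Define

$$\hat x(t)=x(t)-x^*,\qquad\hat z(t)=z(t)-z^*,\qquad d(t)=A\hat x(t)+B\hat z(t),$$

$$w(t)=p(t)+\tau(t)v-\bar p.$$

Then $p(t+1)=p(t)-c(t)(d(t)+v)$ and $w(t+1)=w(t)-c(t)d(t)$. Also $z(t)\in\Gamma(B^Tp(t+1))$.

The optimality conditions for a least-squares pair give

$$\langle v,A\hat x(t)\rangle\ge0,\qquad\langle v,B\hat z(t)\rangle\ge0. \tag{B.1}$$

Hence the following two quantities are nonnegative:

$$\omega(t)=\langle v,d(t)\rangle,\qquad\eta(t)=\|d(t)+v\|^2-\|v\|^2=\|d(t)\|^2+2\omega(t).$$

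By Lemma 2 with $\theta=\varepsilon/(4\beta)$, and by (2.1),

$$\langle w(t),A\hat x(t)\rangle\ge(1-\theta)\sigma\|\hat x(t)\|^2-\delta/\theta+\tau(t)\langle v,A\hat x(t)\rangle,$$

$$\langle w(t+1),B\hat z(t)\rangle\ge-\delta+\tau(t+1)\langle v,B\hat z(t)\rangle.$$

Take squared norms in the identity

$$w(t+1)+c(t)B\hat z(t)=w(t)-c(t)A\hat x(t).$$

Using (B.1) and $2(1-\theta)\sigma-c(t)\rho\ge\varepsilon\rho/2$, we obtain a perturbed form of Tseng's inequality [17, (A.5)]:

$$\|w(t+1)\|^2+\tfrac12\varepsilon^2\rho\|\hat x(t)\|^2+\varepsilon^2\|B\hat z(t)\|^2+2\varepsilon^2t\,\omega(t)\le\|w(t)\|^2+C\delta. \tag{B.2}$$

Summation gives

$$\|w(t)\|^2+\sum_{s<t}\big(\|\hat x(s)\|^2+\|d(s)\|^2+s\,\omega(s)\big)\le CE(t). \tag{B.3}$$

For $t\ge1$ and $H=\lceil\sqrt t\,\rceil$, it follows that

$$\sum_{s=1}^t\omega(s)\le\sum_{s<H}s\,\omega(s)+\frac1H\sum_{s\le t}s\,\omega(s)\le CE(\sqrt t). \tag{B.4}$$

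We also need the familiar fact that the norm of the residual $\pi(t)=d(t)+v$ does not increase. Put $\xi=A(x(t+1)-x(t))$. Assumption A (b) gives $-c(t)\langle\pi(t),\xi\rangle\ge\beta\|\xi\|^2$, so $\|\pi(t)+\xi\|\le\|\pi(t)\|$. Next,

$$\pi(t+1)-\pi(t)-\xi=B(z(t+1)-z(t)),$$

and by the monotonicity of $\Gamma$ this vector has a nonpositive inner product with $\pi(t+1)$. So $\|\pi(t+1)\|\le\|\pi(t)+\xi\|$. Thus

$$\eta(t+1)\le\eta(t),\qquad t\ge0. \tag{B.5}$$

### B.2. A fixed stepsize

Suppose in this subsection that $c(t)\equiv c$. Put

$$Q(k,h)=\|p(k+h)-p(k)\|^2-c^2h^2\|v\|^2=\|w(k+h)-w(k)\|^2+2c^2h\sum_{i=k}^{k+h-1}\omega(i).$$

The second expression shows that $Q\ge0$. Subtract the equations

$$p(t+1)+cBz(t)=p(t)-cAx(t)+cb$$

for $t=k+h$ and $t=k$, and take squared norms. Monotonicity and $2\sigma-c\rho\ge\varepsilon\rho$ give

$$\|x(k+h)-x(k)\|^2+\|d(k+h)-d(k)\|^2\le C\big(Q(k,h)-Q(k+1,h)\big). \tag{B.6}$$

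In particular, $Q(k,h)$ is nonincreasing in $k$.

**Lemma 3** For a fixed stepsize and every $K\ge1$,

$$\sum_{k=1}^K\eta(k)\le CE(\sqrt K),\qquad\|\hat x(K)\|^2\le C\min\{r,\log_2(K+1)\}^2\,\frac{E(\sqrt K)}{\sqrt K}.$$

**Proof:** By (B.3) with $t=2h$,

$$Q(k,h)\le Q(h,h)\le CE(h),\qquad1\le h\le k. \tag{B.7}$$

Let $H=\lceil\sqrt K\,\rceil$ and write

$$d(k)=\frac1H\sum_{h=0}^{H-1}(d(k)-d(k+h))+\frac{w(k)-w(k+H)}{cH}.$$

Then (B.6) and (B.7) give

$$\sum_{k=H}^K\|d(k)\|^2\le\frac CH\sum_{h=1}^{H-1}Q(H,h)+\frac{CK}{H^2}Q(H,H)\le CE(H).$$

The terms with $k<H$ sum to at most $CE(H)$ by (B.3). Together with (B.4), this proves the first assertion.

By (B.5) we now have $\eta(k)\le CE(\sqrt k)/k$. The triangle inequality and (B.5) also give $Q(k,h)\le c^2h^2\eta(k)$. Using this for $h\le\sqrt k$, and (B.7) for $h\ge\sqrt k$, we obtain

$$Q(k,h)\le Ch\,E(\sqrt k)/\sqrt k,\qquad1\le h\le k. \tag{B.8}$$

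For $K\le4$ the second assertion follows from (B.3). For $K\ge5$, choose $L=2^J$ with $6L\le K+1<12L$, and put $k_0=K+1-3L$. Then $k_0\ge3L$ and $k_0\ge K/2$. By (B.8), Lemma 1 applies to

$$y(k)=w(k_0+k),\qquad s(k)=2c^2\sum_{i<k_0+k}\omega(i),\qquad\mu^2=C\,\frac{E(\sqrt K)}{\sqrt K}.$$

For $0\le j\le J+1$, let $\bar x_j$ be the average of the last $2^j$ vectors among $x(0),\dots,x(K)$. Thus $\bar x_0=x(K)$. For $h=2^j\le L$,

$$\bar x_j-\bar x_{j+1}=\frac1{2h}\sum_{k=K+1-2h}^{K-h}(x(k+h)-x(k)).$$

By the Cauchy-Schwarz inequality and (B.6),

$$\|\bar x_j-\bar x_{j+1}\|^2\le\frac Ch\,Q(K+1-2h,h)\le\frac Ch\,Q(k_0+L,h).$$

Take square roots and sum over $j=0,\dots,J$. Lemma 1 gives

$$\|x(K)-\bar x_{J+1}\|\le C\mu\min\{r,\log_2(K+1)\}.$$

Finally, (B.3) gives $\|\bar x_{J+1}-x^*\|^2\le CE(K+1)/L\le C\mu^2$. Q.E.D.

### B.3. Dynamic stepsizes

We compare a run with arbitrary stepsizes to a run with a fixed stepsize, in the spirit of Kobayashi's inequality [11]. Primes denote the run that starts from the same $p(0)$ and uses the fixed stepsize $c=c(0)$.

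**Lemma 4** Let $t\ge2$ and $K=\lfloor\tau(t)/c\rfloor$, and put

$$V=\sum_{k=1}^K\eta'(k)+\sum_{s=1}^t\omega(s).$$

Then $K\ge1$, $t/C\le K\le Ct$, and

$$\eta(t)\le CV/t,\qquad\|x(t)-x'(K)\|^2\le CV/\sqrt t.$$

**Proof:** The bounds on $K$ follow from (2.2d) and $\tau(t)\ge c$.

For $u\in[\tau(s),\tau(s+1))\cap[ck,c(k+1))$, put $a=u-\tau(s)$ and $a'=u-ck$. Abbreviate $d=d(s)$ and $d'=d'(k)$. The difference of the piecewise linear interpolants of the two runs is

$$\begin{aligned}D(u)&=p(s)-p'(k)-a(d+v)+a'(d'+v)\\&=p(s+1)-p'(k+1)+(c(s)-a)(d+v)-(c-a')(d'+v).\end{aligned}$$

The function $D$ is continuous, its right derivative is $d'-d$, and $D(c)=0$.

Put $\xi=x(s)-x'(k)$ and $\zeta=B(z(s)-z'(k))$, so that $d-d'=A\xi+\zeta$. Pair $A\xi$ with the first expression for $D(u)$, and $\zeta$ with the second. Monotonicity gives

$$\langle d-d',D(u)\rangle\ge\sigma\|\xi\|^2-\langle A\xi,\,a(d+v)-a'(d'+v)\rangle+\langle\zeta,\,(c(s)-a)(d+v)-(c-a')(d'+v)\rangle.$$

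By (B.1), $|\langle A\xi,v\rangle|+|\langle\zeta,v\rangle|\le\omega(s)+\omega'(k)$, which bounds the terms containing $v$. In the remaining terms we substitute $\zeta=d-d'-A\xi$. The result is

$$\begin{aligned}\langle d-d',D(u)\rangle\ge{}&\sigma\|\xi\|^2-\sqrt\rho\,\|\xi\|\,\|c(s)d-cd'\|+(c(s)-a)\|d\|^2\\&-4\beta\|d\|\,\|d'\|-2\beta(\omega(s)+\omega'(k)).\end{aligned} \tag{B.9}$$

The first two terms on the right sum to at least $-\|c(s)d-cd'\|^2/(4\beta)$. Applying Young's inequality to the products $\|d\|\,\|d'\|$, we get

$$\frac12\frac{\mathrm d}{\mathrm du}\|D(u)\|^2\le\Big(\frac{c(s)^2}{4\beta}-c(s)+a+\frac{\varepsilon^2}{8\beta}\Big)\|d(s)\|^2+C(\eta'(k)+\omega(s)).$$

The mean of the coefficient of $\|d(s)\|^2$ over $a\in[0,c(s)]$ is

$$-\frac{c(s)(2\beta-c(s))}{4\beta}+\frac{\varepsilon^2}{8\beta}\le-\frac{\varepsilon^2}{8\beta}.$$

Integrating from $u=c=\tau(1)$ to $u=\tau(t)$ therefore yields

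$$\|D(\tau(t))\|^2+\sum_{s=1}^{t-1}\|d(s)\|^2\le CV.$$

Hence $\sum_{s=1}^{t-1}\eta(s)\le CV$. Applying (B.5) to both runs gives $\eta(t)+\eta'(K)\le CV/t$.

Finally, take $u=\tau(t)$ in (B.9), so that $s=t$ and $k=K$. Young's inequality gives

$$\frac\sigma2\|x(t)-x'(K)\|^2\le\|d(t)-d'(K)\|\,\|D(\tau(t))\|+C(\eta(t)+\eta'(K))\le CV/\sqrt t.$$

Q.E.D.

### B.4. Proof of Proposition 1

*Part (d).* For $t=1$ the bound follows from (B.3). For $t\ge2$, Lemma 3 and (B.4) give $V\le CE(\sqrt t)$. By Lemma 4,

$$\|d(t)\|^2\le CE(\sqrt t)/t,\qquad\|x(t)-x'(K)\|^2\le CE(\sqrt t)/\sqrt t.$$

Lemma 3 bounds $\|x'(K)-x^*\|$, and $K$ is comparable to $t$. Since $B\hat z(t)=d(t)-A\hat x(t)$, part (d) follows.

*Parts (a) and (b).* By (d) and Assumption A (a),

$$\limsup_{t\to\infty}\big(\|\hat x(t)\|+\|B\hat z(t)\|\big)\le Cr\sqrt\delta\qquad\text{for every }\delta>0.$$

*Part (c).* By (B.3), $\limsup_{t\to\infty}\|p(t)+\tau(t)v\|^2/t\le C\delta$ for every $\delta>0$. This is the first assertion.

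Suppose that $\{p(t)\}$ has a limit point $p^\infty$. Then $v=0$, since $\tau(t)\ge\varepsilon t$. Pass to the limit in $x(t)=\Phi(A^Tp(t))$ and $Bz(t-1)\in B\Gamma(B^Tp(t))$, using (a), (b) and the closedness of the graphs. We find that $p^\infty$ solves (1.2). Hence $\|p(t)\|\to\infty$ if (1.2) has no solution.

If (1.2) has solutions, then (B.2) with $\delta=0$ and $v=0$ shows that the distance from $p(t)$ to each of them is nonincreasing. So a limit point exists, it is a solution, and the whole sequence converges to it.

*Part (e).* Use the pair for which $p^*$ is a $0$-multiplier; by (a) and (b) it has the same $x^*$ and $Bz^*$. Put $R_0=\|p(0)-p^*\|$. Now $v=0$, $\omega\equiv0$ and $E\equiv R_0^2$. By (B.2), (B.3) and (B.5),

$$\|p(s)-p^*\|\le R_0,\qquad\eta(s)=\|d(s)\|^2\le CR_0^2/(s+1).$$

For $t<16$ the assertion follows from (B.3). For $t\ge16$, put

$$\lambda=t^{-1/(2r+6)},\qquad T=\lfloor\lambda^2t/2\rfloor,$$

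so that $2\le T\le t/2$. Apply Lemma 4 to the last $T$ steps, regarded as a run that starts from $p(t-T)$. The corresponding fixed-stepsize run stays within distance $R_0$ of $p^*$. For all $k$ it satisfies

$$\eta'(k)\le\eta'(0)=\eta(t-T)\le CR_0^2/t.$$

Thus, for some $K$ with $T/C\le K\le CT$,

$$\|x(t)-x'(K)\|^2\le CR_0^2\sqrt T/t\le CR_0^2\lambda/\sqrt t. \tag{B.10}$$

A ball of radius $R_0$ in $\Re^r$ can be covered by at most $\lambda^{-r}$ balls of radius $3\lambda R_0$. This is the usual volume bound if $3\lambda\le1$, and otherwise one ball suffices. Hence one of these balls contains $p'(j)$ for all $j$ in a set $I\subset\{0,\dots,K\}$ with at least $(K+1)\lambda^r$ elements.

Let $j^*=\max I$. By (B.6), for every $j\in I$ the index $l=K-j^*+j$ satisfies

$$\|p'(K)-p'(l)\|\le\|p'(j^*)-p'(j)\|\le6\lambda R_0.$$

By (B.3), at least one of these indices $l$ also satisfies

$$\|x'(l)-x^*\|^2\le\frac{CR_0^2}{(K+1)\lambda^r}\le\frac{CR_0^2}{t\lambda^{r+2}}=\frac{CR_0^2\lambda}{\sqrt t}. \tag{B.11}$$

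For this $l$, (B.6) gives

$$\begin{aligned}\|x'(K)-x'(l)\|^2&\le C\big(\|p'(K)-p'(l)\|^2-\|p'(K+1)-p'(l+1)\|^2\big)\\&\le C\,\|p'(K)-p'(l)\|\,\|d'(K)-d'(l)\|\le CR_0^2\lambda/\sqrt t.\end{aligned} \tag{B.12}$$

Combining (B.10)-(B.12), we obtain $\|\hat x(t)\|^2\le CR_0^2\lambda/\sqrt t$. The same bound holds for $\|B\hat z(t)\|^2$, because $\|d(t)\|^2\le CR_0^2/t$ and $\lambda\ge t^{-1/2}$. Taking square roots proves (e). Q.E.D.
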